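# How Many Q-Functions Must Approximate Policy Iteration Remember?

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized policy iteration schemes such as Politex and adaptive approximate policy iteration (AAPI) build each policy from all earlier Q-function estimates. With neural networks this is expensive, and a common proposal is to keep a buffer of only $m$ estimates. We determine the cost of doing so in uniformly mixing average-reward MDPs with $A$ actions, when evaluation errors are controlled under the stationary distribution of the optimal policy. Our main result is a lower bound. However the buffer is selected and combined, each of the first $K$ policies can be suboptimal by $\Omega(\min\{1,t_{\rm mix}\log A/(m\log K)\})$. This holds even for polynomially small evaluation errors, once the mixing time $t_{\rm mix}$ is at least polylogarithmic. We match the bound, up to the factor $\log K$, with a variant of AAPI that needs neither sup-norm accuracy nor a distribution mismatch coefficient. When errors decay as the inverse square root of the phase length, the optimal pseudo-regret has order $(t_{\rm mix}\log A)^{1/3}T^{2/3}$. Attaining it requires storing as many estimates as there are phases, up to a logarithmic factor.

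## 1 INTRODUCTION

We study the limits of approximate policy iteration (API) in average-reward Markov decision processes (MDPs). In the approach that originates with Even-Dar et al. (2009), the agent works in phases. It estimates the Q-function of its current policy, and an online learner in each state turns the estimates collected so far into the next policy. Politex (Abbasi-Yadkori et al., 2019) achieves $\tilde O(T^{3/4})$ regret in this way. It needs the estimates to be accurate only on average under the stationary distribution of the optimal policy.

Hao et al. (2021) introduced AAPI. If a phase of length $\tau$ yields error about $\varepsilon_0+\tilde C/\sqrt\tau$, their regret bound is
$$\tilde O\big(t_{\rm mix}^2(\rho\tilde C^2)^{1/3}T^{2/3}+T\varepsilon_0\big).$$
The faster rate has two costs. The error bound must also hold in the sup norm, and the coefficient $\rho$ is at least the number of states. Like Politex, AAPI uses every past estimate. For neural networks, Hao et al. suggest a buffer holding the most recent estimates or a random subset, and they leave such implementations to future work.

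We show that both costs can be removed, but that the memory requirement then cannot. Under the error condition of Politex, the best pseudo-regret achievable with $m$ stored estimates has order
$$T\varepsilon_0+(t_{\rm mix}\tilde C^2\log A)^{1/3}\,T^{2/3}+\frac{t_{\rm mix}\log A}{m}\,T, \tag{1}$$
capped at $T$. The first two terms are tight up to constants, and the third is tight up to a factor $\log T$. The lower bound applies to every rule for choosing the buffer and every function that maps the buffer to a policy.

The difficulty in proving a memory bound is that the learner chooses which policies are evaluated. It could run a policy whose single Q-function summarizes the whole buffer, and so free the rest of its memory. We rule this out by building an MDP that performs a noisy binary search on the learner's own policy. The search finds a piece of information that the policy is not using, and the Q-function reveals that piece. No policy available to the learner can give the search more than $O(\log K)$ likely outcomes. Hence every Q-function reveals little, regardless of what was known when it was requested.

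**Related work.** With errors controlled only under a comparator's distribution, the best rate we know of for stationary policies is $O(K^{-1/2})$ after $K$ evaluations (Abbasi-Yadkori et al., 2019; Agarwal et al., 2021). Yuan et al. (2023) and, for average reward, Arda and Eryilmaz (2026) obtain $O(1/K)$ and linear rates. Their bounds involve mismatch coefficients and require control of the error under the iterates' own distributions. Regret $\tilde O(\sqrt T)$ is possible when errors average out across phases, as they do for realizable linear estimates (Lazić et al., 2021; Wei et al., 2021). We do not assume such cancellation. The iteration lower bounds of Johnson et al. (2023) and Arda and Eryilmaz (2026) concern mirror descent and do not address memory.

The closest work on memory proves upper bounds. Scherrer (2014) observes that the API schemes with the best concentrability constants store all their iterates, and trades memory against performance using non-stationary policies. Davey et al. (2025) show that the last $m$ estimates suffice for entropy-regularized mirror descent when $m$ is large enough, with errors measured in the sup norm. Lazić et al. (2021) avoid storing networks by training one network on replayed data. We are not aware of an earlier lower bound on the number of stored Q-functions.

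We borrow several ideas. Revealing one new coordinate per query is standard in oracle complexity (Nemirovski and Yudin, 1983). Limiting what each oracle answer reveals is familiar from lower bounds for boosting (Freund, 1995). Our algorithm uses the corrected optimistic update of Steinhardt and Liang (2014). Its analysis retains negative terms, following Rakhlin and Sridharan (2013) and Hao et al. (2021).

## 2 PROBLEM SETTING

We write $[n]=\{1,\dots,n\}$ and $\|v\|_\mu^2=\sum_i\mu_iv_i^2$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive universal constants.

An MDP has a finite state space $\mathcal X$, an action set $\mathcal A$ of size $A\ge2$, rewards $r(x,a)\in[0,1]$ and a transition kernel $P$. A stationary policy $\pi$ induces a Markov chain $P^\pi$, which we assume is ergodic. Let $\mu_\pi$ be its stationary distribution and $\lambda_\pi$ its average reward.

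**Condition 2.1 (Uniform fast mixing).** For some $t_{\rm mix}\ge1$, all policies $\pi$ and all distributions $\mu,\mu'$,
$$\|(\mu-\mu')P^\pi\|_1\le e^{-1/t_{\rm mix}}\|\mu-\mu'\|_1 .$$

The value functions are the unique solution of
$$Q_\pi(x,a)=r(x,a)-\lambda_\pi+\sum_{x'}P(x'|x,a)V_\pi(x'),\qquad V_\pi(x)=Q_\pi(x,\pi),\qquad\langle\mu_\pi,V_\pi\rangle=0, \tag{2}$$
where $Q(x,\pi)=\sum_a\pi(a|x)Q(x,a)$. Condition 2.1 gives $|V_\pi|\le\sum_{t\ge0}e^{-t/t_{\rm mix}}\le t_{\rm mix}+1$, and hence
$$|Q_\pi|\le B:=t_{\rm mix}+2 .$$
Let $\pi^*$ be an optimal policy, and put $\mu^*=\mu_{\pi^*}$ and $\lambda^*=\lambda_{\pi^*}$.

In phase $k$ the learner executes a stationary policy $\pi_k$ and then receives an estimate $\hat Q_k:\mathcal X\times\mathcal A\to\mathbb R$ of $Q_{\pi_k}$. We call the routine that supplies the estimates the *critic*. If time $t$ lies in phase $k(t)$, the regret and pseudo-regret are
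$$R_T=\sum_{t=1}^T\big(\lambda^*-r(x_t,a_t)\big),\qquad \bar R_T=\sum_{t=1}^T\big(\lambda^*-\lambda_{\pi_{k(t)}}\big).$$

**Definition 2.2 (Bounded buffer).** An *$(m,s)$-learner* on the state space $[N]$ has a map $F$, possibly random but independent of the MDP, such that in every phase
$$\pi_k=F\big(k,w_k,\hat Q_{i_1},\dots,\hat Q_{i_l}\big)$$
for some $l\le m$, some indices $i_1,\dots,i_l<k$ and some word $w_k\in\{0,1\}^s$.

The indices and the word may be chosen in any way. They may depend on the trajectory, on all past estimates, and even on the MDP itself. The map $F$ sees the selected estimates as whole tables and may use unlimited computation. Sliding windows, random buffers and adaptively chosen buffers are all covered. Building a new table that summarizes discarded estimates, as distillation does, is not covered unless the summary fits in $s$ bits.

## 3 ALGORITHM

We first describe the learner that attains our lower bound.

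**Policy evaluation.** As in AAPI, the critic is a black box. We clip its output to $[-B,B]$ and call the result $\tilde Q_k$. Clipping does not increase the error at any state-action pair.

**Policy improvement.** Let $\eta=1/(64B)$ and $\tilde Q_0=0$, and let $\pi_1$ be uniform. The update is
$$\pi_{k+1}(a|x)\propto\exp\Big(\eta\tilde Q_k(x,a)+\sum_{i=1}^k\Big[\eta\tilde Q_i(x,a)-2\eta^2\big(\tilde Q_i(x,a)-\tilde Q_{i-1}(x,a)\big)^2\Big]\Big). \tag{3}$$

> **Algorithm 1: Corrected AAPI with a window**
>
> 1. **Input:** phase length $\tau$, window $m$, bound $B$.
> 2. Set $\tilde Q_0=0$ and let $\pi_1$ be uniform.
> 3. For $k=1,\dots,m$: execute $\pi_k$ for $\tau$ steps, obtain $\tilde Q_k$, and apply (3).
> 4. Discard all estimates and return to line 2. Stop at time $T$.

**Remark 3.1.** Algorithm 1 is an $(m,0)$-learner. It keeps AAPI's optimistic prediction $\tilde Q_k$. AAPI uses the squared differences between consecutive estimates to set a temperature in each state, whereas (3) subtracts them from each action's score.

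## 4 ANALYSIS

Let $\mu\otimes\pi$ be the distribution with mass $\mu(x)\pi(a|x)$ on $(x,a)$. We use the evaluation condition of Hao et al. (2021) without its sup-norm clause.

**Condition 4.1 (Weighted evaluation error).** In every phase,
$$\max\big\{\|\hat Q_k-Q_{\pi_k}\|_{\mu^*\otimes\pi^*},\ \|\hat Q_k-Q_{\pi_k}\|_{\mu^*\otimes\pi_k}\big\}\le\varepsilon .$$

**Theorem 4.2 (Main result).** Let $A,K\ge2$, $m\ge1$ and $\varepsilon\in(0,1]$. Put
$$m_K=\min\{K,\ m\log K\},\qquad \Lambda_0=\log K\cdot\log(2t_{\rm mix}/\varepsilon),$$
and suppose $t_{\rm mix}\ge10^5\Lambda_0$. There is a number $N_0$, depending only on these parameters, such that the following hold for every $(m,s)$-learner on $N\ge N_0(s+1)$ states.

(a) There are an ergodic MDP satisfying Condition 2.1 and a critic satisfying Condition 4.1 such that, with probability at least $0.99$,
$$\min_{k\le K}\,(\lambda^*-\lambda_{\pi_k})\ \ge\ c\min\Big\{1,\ \frac{t_{\rm mix}\log A}{m_K}\Big\}.$$

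(b) There are an ergodic MDP satisfying Condition 2.1 and a critic with $\|\hat Q_k-Q_{\pi_k}\|_{\mu_{\pi'}\otimes\pi''}\le\varepsilon$ for *all* policies $\pi',\pi''$ such that, with probability at least $0.99$,
$$\min_{k\le K}\,(\lambda^*-\lambda_{\pi_k})\ \ge\ c\min\Big\{1,\ \varepsilon\sqrt{\frac{t_{\rm mix}}{\Lambda_0}}\,\min\Big\{1,\frac{\log A}{m_K}\Big\}\Big\}.$$

In both cases the critic is a deterministic function of the evaluated policy, and it meets its error bound on every policy.

The bound in (a) does not shrink with $\varepsilon$. It applies to each policy separately, so it holds for arbitrary phase lengths. Part (b) shows that on-policy accuracy does not remove the problem: a small buffer still amplifies the error by a factor $\tilde\Omega(\sqrt{t_{\rm mix}}/m)$.

**Theorem 4.3 (Matching upper bound).** Under Conditions 2.1 and 4.1, the first $K$ policies of Algorithm 1 satisfy
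$$\sum_{k=1}^K(\lambda^*-\lambda_{\pi_k})\le94\,B\,\lceil K/m\rceil\log A+4K\varepsilon .$$

Let $\Psi(m)$ be the minimum of $T$ and the expression (1).

**Corollary 4.4 (Regret and memory).** Let $T\ge3$, $\tilde C\ge1$ and $t_{\rm mix}\ge10^5\log T\cdot\log(2t_{\rm mix}T)$. Suppose the learner fixes a phase length $\tau\in[T]$, and Condition 4.1 holds with $\varepsilon=\varepsilon_0+\tilde C/\sqrt\tau$. For each fixed $s$, the minimax value of $\mathbb E\bar R_T$ for $(m,s)$-learners, over all MDPs satisfying Condition 2.1 and all such critics, lies between $c\,\Psi(m\log T)$ and $C\,\Psi(m)$.

**Remark 4.5.** The optimal number of phases has order $K_*=(t_{\rm mix}\log A/\tilde C)^{2/3}T^{1/3}$. When $\varepsilon_0=0$ and the optimal regret is a small enough fraction of $T$, attaining it requires $m=\Omega(K_*/\log T)$. So no way of managing the buffer saves more than a logarithmic factor.

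**Remark 4.6.** Theorem 4.3 also applies under the stronger error condition of Hao et al. (2021). By Lemma B.2, $R_T$ and $\bar R_T$ differ by $\tilde O(t_{\rm mix}(K+\sqrt T))$ with high probability. Against an optimal comparator, their leading factor $t_{\rm mix}^2\rho^{1/3}$ therefore improves to $t_{\rm mix}^{1/3}$.

**Remark 4.7.** Theorem 4.2 does not apply to critics that are accurate in the sup norm, and part (a) cannot hold for them on our instances. These are discounted MDPs with restarts. With sup-norm error $\varepsilon$, greedy API has $m=1$ and asymptotic gap $O(t_{\rm mix}\varepsilon)$ on such MDPs (Bertsekas and Tsitsiklis, 1996, Proposition 6.2). The sup-norm clause is thus unnecessary for the $T^{2/3}$ rate, but it matters greatly for memory. Regression with a misspecified function class does not generally provide it.

## 5 PROOF SKETCH

This section gives the full construction and states the lemmas. Complete proofs are in Appendix A. Steps 1–4 concern the lower bound, and Step 5 concerns the upper bound.

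Write $H=t_{\rm mix}$, $\gamma=1-1/H$ and $u=1/50$, and set
$$D=\lceil\log_2K\rceil,\qquad n=2^D,\qquad \bar m=\min\{K,\,m(D+1)\},\qquad \delta=\min\Big\{1,\frac{\log A}{2\bar m}\Big\},$$
$$L=1250\Big\lceil\log\frac{4(D+1)H}{\varepsilon}\Big\rceil,\qquad\Lambda=(D+1)L,\qquad\omega=\frac{\varepsilon}{2H}.$$
We have $D+1\le5\log K\le H$, and so $L\le5000\log(2H/\varepsilon)$. Consequently
$$\bar m\le5m_K,\qquad\Lambda\le25000\Lambda_0\le H/4,\qquad2(D+1)e^{-2u^2L}\le\omega. \tag{4}$$

**Step 1: splitting the optimal action into clues.** A *context* is a tuple $\xi=(a^\circ,S_1,\dots,S_n)$ with $a^\circ\in\mathcal A$ and $S_j\subseteq\mathcal A\setminus\{a^\circ\}$. The action $a^\circ$ will be the optimal one. The set $S_j$ is the $j$-th *clue*: it lists some actions that are wrong.

Define a distribution $\nu$ on contexts as follows. The action $a^\circ$ is uniform, and the clues are independent given $a^\circ$. With probability $\delta$ a clue is a uniformly random subset of $\mathcal A\setminus\{a^\circ\}$, and otherwise it is empty. Let $\nu_j$ be the same distribution, except that $S_j$ is always a uniformly random subset.

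For $U\subseteq[n]$, a *$U$-rule* draws an action $a$ from a distribution that depends on $\xi$ only through $(S_j)_{j\in U}$. For such a rule put
$$p=\mathbb P_\nu(a=a^\circ),\qquad h_j=\mathbb P_{\nu_j}(a\in S_j).$$
Note that $\mathbb P_\nu(a\in S_j)=\delta h_j$. Call $U$ *small* if $U\subseteq[n-1]$ and $|U|\le\bar m$. We take $\max\emptyset=0$.

**Lemma 5.1 (Few clues do not suffice).** If $U$ is small, every $U$-rule has $p\le A^{-1/2}$, and $h_j>7u$ for all $j\notin U$.

**Step 2: auditing a policy.** A *probe of $j$* draws a fresh context from $\nu_j$ and asks for an action. It is a *hit* if the action lies in $S_j$. The *audit* has two stages and outputs a pair $(J,Y)$.

*Search.* Start from $(j_-,j_+)=(0,n)$. While $j_+-j_->1$, probe $j=(j_-+j_+)/2$ exactly $L$ times, and let $\hat h$ be the fraction of hits.

- If $\hat h\ge5u$, move left: set $j_+=j$.
- If $\hat h\le3u$, move right: set $j_-=j$.
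- Otherwise, stop the search with $J=j$.

If the loop ends without such a stop, set $J=j_+$.

*Normalization.* Probe $J$ until there have been $uL$ hits or $L$ probes in this stage. Let $Y\in[0,1]$ be the number of these probes divided by $L$.

The audit makes at most $\Lambda$ probes. The option to stop keeps the search from branching when $h_j$ is borderline. The normalization makes the mean of $Y$ nearly proportional to $1/h_J$.

**Lemma 5.2 (Few likely outcomes).** Suppose the probes are answered by a $U$-rule with $U$ small. There is a set $\mathcal J\subseteq[\max U+1]$ with $|\mathcal J|\le D+1$ and $\mathbb P(J\notin\mathcal J)\le\omega$. Moreover,
$$u(1-\omega)\le\mathbb E[h_JY]\le u .$$

**Step 3: the hard MDP.** Fix a penalty $G$ with $0<G\le\min\{H/4,1/\delta\}$, and put
$$\Delta=\gamma u\delta G .$$
We define rewards and a kernel $P_0$ on a finite set $\Theta$ with three kinds of states.

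- A *path state* is a context $\xi$. The action $a^\circ$ pays $\Delta$ and leads to a path state drawn from $\nu$. Any other action $a$ pays $0$, records $I=\{j:a\in S_j\}$, and starts an audit.
- A *probe state* is a triple $(I,z,\xi)$, where $z$ lists the probe outcomes so far in an unfinished audit. On entry, $\xi$ is drawn from $\nu_j$, where $j$ is the index that the audit probes after $z$. Every action pays $0$, and the chosen action determines the outcome of the probe.
- A *sink* is absorbing. When the audit ends after $t$ probes with output $(J,Y)$, the process enters a sink $y$ in which every action pays $r(y)=-(1-\gamma)\gamma^{-t-1}GY\,\mathbf 1\{J\in I\}$.

The $\gamma$-discounted return from the moment of leaving the path is exactly $-GY\mathbf 1\{J\in I\}$. By (4), $\gamma^{t+1}\ge1-(\Lambda+1)/H\ge1/2$. So sink rewards lie in $[-2G/H,0]$, and all rewards lie in $[-\frac12,\frac12]$. Adding $\frac12$ to every reward changes neither $Q_\pi$ nor any gap, so we omit this shift.

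The transition kernel of the MDP adds restarts:
$$P=\gamma P_0+(1-\gamma)\nu',\qquad\nu'=(1-\alpha)\nu+\alpha\,\mathrm{Unif}(\Theta),\qquad\alpha=(\varepsilon/H)^2,$$
where $\nu$ is placed on the path states. This MDP is ergodic and satisfies Condition 2.1 by Lemma B.1.

A policy on $\Theta$ is *$U$-blind* if it applies one and the same $U$-rule to the context at all path states and all probe states.

Let $\kappa=\varepsilon/(8(D+2))$. Let $\mathcal C$ be the finite family of functions
$$q(y,a)=\begin{cases}b-\sum_jc_j\mathbf 1\{a\in S_j\}&\text{if $y$ is a path or probe state with clues }S_1,\dots,S_n,\\[2pt] b+Hr(y)&\text{if $y$ is a sink,}\end{cases}$$
where $b,c_j\in\kappa\mathbb Z$, $|b|\le H$, $c_j\ge0$ and $\sum_jc_j\le G$, and where the *support* $\{j:c_j>0\}$ has at most $D+1$ elements. Such a function shows at most $D+1$ clues, and it does not distinguish probe states from path states.

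**Lemma 5.3 (Blind policies have sparse Q-functions).** Let $U$ be small and let $\pi$ be $U$-blind. Then $\lambda^*-\lambda_\pi\ge3\Delta/4$. Moreover, some $q\in\mathcal C$ with support in $[\max U+1]$ satisfies $|q-Q_\pi|\le\varepsilon/4$ at all path states and sinks.

**Step 4: hiding the state labels.** A general learner could treat probe states differently from path states. We prevent this by making many randomly named copies of each state.

Given an MDP on $\Theta$ and a surjection $\theta:[N]\to\Theta$, define its *lift* to $[N]$ by
$$r(x,a)=r(\theta(x),a),\qquad P(x'|x,a)=\frac{P(\theta(x')|\theta(x),a)}{|\theta^{-1}(\theta(x'))|}.$$
For a policy $\pi$ on $[N]$, let $\bar\pi(\cdot|y)$ be the average of $\pi(\cdot|x)$ over $x\in\theta^{-1}(y)$. Write $(q\circ\theta)(x,a)=q(\theta(x),a)$. Substituting into the stationarity equation and into (2) gives
$$\mu_\pi(x)=\frac{\mu_{\bar\pi}(\theta(x))}{|\theta^{-1}(\theta(x))|},\qquad\lambda_\pi=\lambda_{\bar\pi},\qquad Q_\pi=Q_{\bar\pi}\circ\theta. \tag{5}$$

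**Lemma 5.4 (Random labels).** Fix $K$, $m$, $\zeta\in(0,1]$, a finite set $\Theta$ and a finite family $\mathcal C$ of functions on $\Theta\times\mathcal A$. There is $N_0$ such that, for every $(m,s)$-learner on $N\ge N_0(s+1)$ states, some surjection $\theta$ has the following property with probability at least $0.99$ over $F$.

For all $k\le K$, $w\in\{0,1\}^s$, $l\le m$ and $q_1,\dots,q_l\in\mathcal C$, let $\pi=F(k,w,q_1\circ\theta,\dots,q_l\circ\theta)$. Then $\bar\pi$ is entrywise within $\zeta$ of a policy that depends on $y$ only through $(q_i(y,\cdot))_{i\le l}$.

Lemmas 5.3 and 5.4 combine into an induction. Sparse estimates produce a nearly blind policy, and a nearly blind policy produces another sparse estimate. The largest clue index grows by at most one per phase, so none of the first $K$ policies can use clue $n$.

**Step 5: the upper bound.** Hao et al. (2021) bound the change in $Q$ by the largest change in the policy over all states. They cancel it against a negative term weighted by $\mu^*$, which costs the factor $\rho$. We obtain a different negative term: the squared change in the learner's own value.

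**Lemma 5.5 (Per-state regret).** Let $q_1,\dots,q_K\in[-\frac1{64},\frac1{64}]^A$, $q_0=0$ and $d_k=q_k-q_{k-1}$. Define distributions
$$f_{k+1}\propto\exp\Big(q_k+\sum_{i=1}^k(q_i-2d_i^2)\Big),\qquad k\ge0,$$
with all operations entrywise. Let $v_k=\langle f_k,q_k\rangle$ and $v_0=0$. For every distribution $f^*$,
$$\sum_{k=1}^K\langle f^*-f_k,q_k\rangle\le\log A+2\sum_{k=1}^K\Big(\langle f^*,d_k^2\rangle-(v_k-v_{k-1})^2\Big).$$

After averaging over $\mu^*$, the two quadratic terms nearly cancel because $\mu^*$ is stationary.

**Lemma 5.6 (Relative Q-function error in mean square).** For any policies $\pi,\pi'$,
$$\|Q_\pi-Q_{\pi'}\|^2_{\mu^*\otimes\pi^*}\le\|V_\pi-V_{\pi'}\|^2_{\mu^*}+5B|\lambda_\pi-\lambda_{\pi'}| .$$

The last term is controlled by the suboptimality of the two policies, so the regret itself absorbs it.

## 6 CONCLUSION

Under weighted evaluation errors, optimistic policy iteration achieves the $T^{2/3}$ rate with no mismatch coefficient and with the optimal dependence on the mixing time. Replacing the full history by $m$ estimates leaves an error floor of order $t_{\rm mix}\log A/m$, up to a logarithmic factor. A method that avoids this floor must go beyond our model, for example by distilling estimates into a new function, evaluating something other than $Q_\pi$, or exploiting the structure of the function class.

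We have not closed the $\log K$ gap in the memory term. Our instances have a number of states exponential in $K$, and their mixing time is at least polylogarithmic. We also do not know whether the amplification in Theorem 4.2(b) is the worst possible.

---

# Supplement

Section A proves the results of Sections 4 and 5. Section B contains two standard supporting lemmas.

## A Proofs of main results

### A.1 Proof of Theorem 4.2: main result

Take the MDP of Step 3 with
$$G=\min\{H/4,\ 1/\delta\}\ \text{ for (a)},\qquad G=\min\Big\{\tfrac\varepsilon4\sqrt{H/\Lambda},\ 1/\delta\Big\}\ \text{ for (b)}.$$
Both choices satisfy $G\le H/4$.

By Lemma B.1, $\lambda_\pi$ and $Q_\pi$ are continuous on the compact set of policies on $\Theta$. Choose $\zeta\in(0,1]$ so that any two policies that are entrywise $\zeta$-close have average rewards within $\Delta/4$ and Q-functions within $\varepsilon/4$ in the sup norm. Take $N_0$ and $\theta$ from Lemma 5.4, and use the lifted MDP. It restarts from a fixed full-support distribution with probability $1/H$ at each step. It is therefore ergodic and satisfies Condition 2.1.

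**Step 1: the critic.** Given a policy $\pi$ on $[N]$, call $q\in\mathcal C$ *admissible* if $|q-Q_{\bar\pi}|\le\varepsilon/2$ at all path states and sinks. If no admissible $q$ exists, the critic returns $Q_\pi$ exactly. Otherwise it returns $q\circ\theta$ for an admissible $q$ whose largest support index is minimal. Ties are broken in a fixed order.

**Step 2: accuracy.** Let $q$ be admissible, with constant term $b$. Write $Q_{\bar\pi}=Q^\gamma_{\bar\pi}+b_{\bar\pi}$ as in Lemma B.1. At a sink $Q^\gamma_{\bar\pi}=Hr(y)$, so $|b-b_{\bar\pi}|\le\varepsilon/2$. At probe states $q-b\in[-G,0]$ and $Q^\gamma_{\bar\pi}\in[-2G,0]$. Hence, at every state-action pair,
$$|q-Q_{\bar\pi}|\le\varepsilon/2+2G\cdot\mathbf 1\{\text{probe state}\}.$$
By (5), for all policies $\pi',\pi''$,
$$\|q\circ\theta-Q_\pi\|_{\mu_{\pi'}\otimes\pi''}\le\varepsilon/2+2G\sqrt{\mu_{\bar\pi'}(\text{probe states})}. \tag{6}$$

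For (a), recall that $\nu'$ has full support. By Lemma B.1, a policy that maximizes the average reward therefore maximizes the discounted value at every state. At a path state this value is $H\Delta$, while leaving the path yields at most $0$. So $\bar\pi^*$ never leaves the path under $P_0$. The formula for the stationary distribution in Lemma B.1 then gives $\mu_{\bar\pi^*}(\text{probe states})\le\alpha$. Since $2G\sqrt\alpha\le\varepsilon/2$, inequality (6) yields Condition 4.1.

For (b), a trajectory of $P_0$ visits probe states at most $\Lambda$ times. The same formula gives $\mu_{\bar\pi'}(\text{probe states})\le\Lambda/H$ for every $\pi'$. Since $2G\sqrt{\Lambda/H}\le\varepsilon/2$, the right side of (6) is at most $\varepsilon$.

**Step 3: induction over phases.** Work on the event of Lemma 5.4. We claim that for every $k\le K$,
$$\lambda^*-\lambda_{\pi_k}\ge\Delta/2,\qquad\text{and}\qquad\hat Q_k=q_k\circ\theta\ \text{ for some $q_k\in\mathcal C$ with support in }[k].$$

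Assume the claim for all earlier phases. Let $U$ be the union of the supports of the estimates used to form $\pi_k$. Then $U\subseteq[k-1]\subseteq[n-1]$ and $|U|\le\min\{K,m(D+1)\}$, so $U$ is small.

At path and probe states alike, these estimates are the same functions of $(S_j)_{j\in U}$. By Lemma 5.4, $\bar\pi_k$ is therefore $\zeta$-close to a $U$-blind policy. Lemma 5.3 and the choice of $\zeta$ give $\lambda^*-\lambda_{\pi_k}\ge3\Delta/4-\Delta/4$. They also give an admissible function with support in $[\max U+1]\subseteq[k]$. The critic minimizes the largest support index, so the function it returns has support in $[k]$ as well. This proves the claim.

Finally, $\Delta/2\ge\delta G/200$, and (4) gives $\delta\ge\frac1{10}\min\{1,\log A/m_K\}$. Substituting the two values of $G$, and using $\Lambda\le25000\Lambda_0$, proves (a) and (b). ∎

### A.2 Proof of Lemma 5.1: few clues do not suffice

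Let $f(\cdot\,|\,(S_j)_{j\in U})$ be the rule. For every $S\subseteq\mathcal A$ put
$$g(S)=(1-\delta)\mathbf 1\{S=\emptyset\}+\delta2^{1-A}.$$
For each value of $a^\circ$ we have $\mathbb P_\nu(S_j=S\,|\,a^\circ)\le g(S)$. Also $\sum_Sg(S)=1+\delta$. Therefore
$$p\le\frac1A\sum_{(S_j)_{j\in U}}\ \prod_{j\in U}g(S_j)\ \sum_{a^\circ}f\big(a^\circ\,|\,(S_j)_{j\in U}\big)=\frac{(1+\delta)^{|U|}}A\le\frac{e^{\delta\bar m}}A\le A^{-1/2}.$$

Now let $j\notin U$. The pair $(a^\circ,a)$ has the same law under $\nu_j$ as under $\nu$. Under $\nu_j$ and given this pair, $S_j$ is a uniform subset of $\mathcal A\setminus\{a^\circ\}$. Hence
$$h_j=\frac{1-p}2\ge\frac{1-2^{-1/2}}2>0.14=7u .\qquad∎$$

### A.3 Proof of Lemma 5.2: few likely outcomes

Given the past, each probe of $j$ is a hit with probability $h_j$. Call a run of the search *accurate* if $|\hat h-h_j|<u$ at every index $j$ that it examines. By Hoeffding's inequality, a run is inaccurate with probability at most $2De^{-2u^2L}$. Let $\mathcal J$ be the set of outputs of accurate runs. Then $\mathbb P(J\notin\mathcal J)\le\omega$ by (4).

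In an accurate run:

- a left move at $j$ implies $h_j>4u$;
- a right move at $j$ implies $h_j<4u$;
- a stop at $j$ implies $2u<h_j<6u$.

*Size of $\mathcal J$.* At any index, at most one of the two moves can occur in an accurate run. So all accurate runs follow a single branch of the search tree until they stop. The output is one of the at most $D$ midpoints on this branch or its final right endpoint. Thus $|\mathcal J|\le D+1$.

*Location of $\mathcal J$.* If an accurate run stops at $j$, then $h_j<6u$, so $j\in U$ by Lemma 5.1. Otherwise it outputs $j_-+1$, where either $j_-=0$ or $h_{j_-}<4u$. In the second case $j_-\in U$. Hence $\mathcal J\subseteq[\max U+1]$.

*Normalization.* Every $j\in\mathcal J$ has $h_j>2u$. Indeed, $j$ is a stopping index, an index where the search moved left, or the index $n\notin U$.

Let $Z\le uL$ be the number of hits in the normalization stage. Wald's identity gives
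$$h_J\,\mathbb E[Y\,|\,J]=\mathbb E[Z\,|\,J]/L\le u .$$
If $h_J>2u$, Hoeffding's inequality shows that $L$ probes contain at least $uL$ hits with probability at least $1-e^{-2u^2L}$. In that case $Z=uL$. Therefore
$$\mathbb E[h_JY]\ge u\big(1-(2D+1)e^{-2u^2L}\big)\ge u(1-\omega).\qquad∎$$

### A.4 Proof of Lemma 5.3: blind policies have sparse Q-functions

Let $Q^\gamma_\pi$ and $V^\gamma_\pi$ be the $\gamma$-discounted value functions under $P_0$.

**Step 1: wrong actions.** Since $\pi$ is blind, the law of $(J,Y)$ does not depend on the recorded set $I$. Put $c_j=G\,\mathbb E[Y\mathbf 1\{J=j\}]$. At a path state,
$$Q^\gamma_\pi(\xi,a)=-\sum_jc_j\mathbf 1\{a\in S_j\}\qquad\text{for }a\ne a^\circ. \tag{7}$$
We have $\sum_jc_j\le G$. With $\mathcal J$ from Lemma 5.2, we also have $\sum_{j\notin\mathcal J}c_j\le G\omega\le\varepsilon/8$.

**Step 2: the optimal action.** We show that $a^\circ$ has almost the same value as a wrong action that lies in no clue. Let $\bar v=\mathbb E_\nu V^\gamma_\pi(\xi)$. The value $\beta=Q^\gamma_\pi(\xi,a^\circ)=\Delta+\gamma\bar v$ does not depend on $\xi$. By (7),
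$$\bar v=p\beta-\delta\sum_jc_jh_j=p\beta-\delta G\,\mathbb E[h_JY].$$
Since $\Delta=\gamma u\delta G$, Lemma 5.2 gives
$$(1-\gamma p)\beta=\gamma\delta G\big(u-\mathbb E[h_JY]\big)\in[0,\Delta\omega].$$
By Lemma 5.1, $1-\gamma p>1/4$. Hence
$$0\le\beta\le4\Delta\omega\le\min\{\Delta,\ \varepsilon/8\}. \tag{8}$$

**Step 3: the gap.** By (8), $\bar v=(\beta-\Delta)/\gamma\le0$. The optimal discounted value $V^\gamma_*$ equals $H\Delta$ at path states and is at least $V_\pi^\gamma$ everywhere. By Lemma B.1,
$$\lambda^*-\lambda_\pi=\frac1H\langle\nu',V^\gamma_*-V^\gamma_\pi\rangle\ge\frac{1-\alpha}H(H\Delta-\bar v)\ge\frac34\Delta .$$

**Step 4: rounding.** By Lemma B.1, $Q_\pi=Q^\gamma_\pi+b_\pi$ with $|b_\pi|\le H/2$. Round $b_\pi$ and the coefficients $(c_j)_{j\in\mathcal J}$ toward zero to multiples of $\kappa$. Set the other coefficients to zero. This defines $q\in\mathcal C$ with support in $\mathcal J$.

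Rounding changes any value by at most $(D+2)\kappa=\varepsilon/8$. At a sink there is no further error. At a path state the further error is at most $\sum_{j\notin\mathcal J}c_j$ if $a\ne a^\circ$, and it is $\beta$ if $a=a^\circ$. Both are at most $\varepsilon/8$. ∎

### A.5 Proof of Lemma 5.4: random labels

Fix $F$. Draw $\theta(1),\dots,\theta(N)$ independently and uniformly from $\Theta$, and let $N_y=|\theta^{-1}(y)|$. Put
$$e_N=\exp\big(-\zeta^2N/(2|\Theta|^2)\big).$$
By Hoeffding's inequality, $N_y\ge N/(2|\Theta|)$ for all $y$, except with probability at most $|\Theta|e_N$.

Fix an input $(k,w,q_1,\dots,q_l)$, and call $\sigma(y)=(q_i(y,\cdot))_{i\le l}$ the *signature* of $y$. Condition on $\sigma(\theta(x))$ for all $x$. This determines the tables $q_i\circ\theta$, and hence the policy $\pi$. The labels $\theta(x)$ remain independent, and each is uniform among the elements of $\Theta$ with the given signature.

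For $y\in\Theta$ let $X_y=\{x:\sigma(\theta(x))=\sigma(y)\}$. Let $\pi'(\cdot|y)$ be the average of $\pi(\cdot|x)$ over $X_y$, or the uniform distribution if $X_y$ is empty. Then $\pi'(\cdot|y)$ depends on $y$ only through $\sigma(y)$. Consider
$$W_{y,a}=\sum_{x\in X_y}\big(\pi(a|x)-\pi'(a|y)\big)\mathbf 1\{\theta(x)=y\}.$$
The indicators have a common conditional mean, and their coefficients sum to zero. So $W_{y,a}$ has conditional mean zero. It is a sum of at most $N$ independent terms, each ranging over an interval of length at most one. Hoeffding's inequality gives
$$\mathbb P\Big(|W_{y,a}|>\frac{\zeta N}{2|\Theta|}\Big)\le2e_N .$$
When $N_y>0$ we have $W_{y,a}=N_y(\bar\pi(a|y)-\pi'(a|y))$. Outside the exceptional events, $\theta$ is therefore surjective and $\bar\pi$ is $\zeta$-close to $\pi'$.

There are at most $K2^s(|\mathcal C|+1)^m$ inputs. The total failure probability is at most
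$$\big(1+2AK2^s(|\mathcal C|+1)^m\big)\,|\Theta|\,e_N .$$
For a suitable $N_0$ independent of $s$ and $F$, this is at most $0.01$ whenever $N\ge N_0(s+1)$. Averaging over $F$ and exchanging the two expectations gives a fixed $\theta$ that fails with probability at most $0.01$. ∎

### A.6 Proof of Lemma 5.5: per-state regret

Put $g_k=d_k-2d_k^2$, and define
$$\bar d_k=\langle f_k,d_k\rangle,\qquad\sigma_k^2=\mathrm{Var}_{f_k}(d_k),\qquad s_k^2=\mathrm{Var}_{f_k}(q_k),\qquad \sigma_0=s_0=0.$$
Let $\Phi_k=\log\sum_a\exp\big(\sum_{i=1}^k(q_i(a)-2d_i(a)^2)\big)$, and let $w_{k+1}$ be the distribution proportional to the summands. Then
$$f_k\propto w_ke^{q_{k-1}},\qquad w_{k+1}\propto f_ke^{g_k},\qquad f_{k+1}\propto f_ke^{g_k+q_k},$$
and
$$\Phi_k-\Phi_{k-1}=\log\langle w_k,e^{q_{k-1}}\rangle+\log\langle f_k,e^{g_k}\rangle. \tag{9}$$

We have $|d_k|\le1/32$, and $d\mapsto d-2d^2$ is $\frac98$-Lipschitz on this range. Hence $\mathrm{Var}_{f_k}(g_k)\le\frac32\sigma_k^2$. The oscillations of $g_k$ and $q_k$ sum to at most $13/128<\log(9/8)$. So for $t,t'\in[0,1]$, the distribution proportional to $f_ke^{tg_k+t'q_k}$ is pointwise between $\frac89f_k$ and $\frac98f_k$. Since a variance is a minimal mean squared deviation, variances under the two distributions compare with the same factors.

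**Step 1: the potential.** Applying $e^z\le1+z+z^2$, valid for $|z|\le1$, to the centered version of $g_k$ gives
$$\log\langle f_k,e^{g_k}\rangle\le\langle f_k,g_k\rangle+\mathrm{Var}_{f_k}(g_k)\le\bar d_k-2\bar d_k^2-\tfrac12\sigma_k^2 .$$
For $k\ge1$ let $\psi(t)=\log\langle w_{k+1},e^{tq_k}\rangle$. Then $\psi(0)=0$, and $\psi''(t)\ge\frac89s_k^2$ on $[0,1]$. Therefore
$$\psi(1)=\psi'(1)-\int_0^1t\psi''(t)\,dt\le\langle f_{k+1},q_k\rangle-\tfrac49s_k^2 .$$
The same bound is trivial for $k=0$. Substituting both bounds into (9),
$$\Phi_k-\Phi_{k-1}\le v_k-2\bar d_k^2-\tfrac12\sigma_k^2-\tfrac49s_{k-1}^2. \tag{10}$$

**Step 2: the change in value.** Write $v_k-v_{k-1}=\bar d_k+\iota_k$, where $\iota_1=0$ and $\iota_{k+1}=\langle f_{k+1}-f_k,q_k\rangle$. Differentiating along the distributions proportional to $f_ke^{t(g_k+q_k)}$ gives
$$|\iota_{k+1}|=\Big|\int_0^1\mathrm{Cov}_t(g_k+q_k,q_k)\,dt\Big|\le\tfrac98\Big(\tfrac12\mathrm{Var}_{f_k}(g_k)+\tfrac32s_k^2\Big)\le\sigma_k^2+2s_k^2 .$$
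Both $|v_k-v_{k-1}|$ and $|\bar d_k|$ are at most $1/32$. Hence
$$2(v_k-v_{k-1})^2-2\bar d_k^2\le\tfrac18|\iota_k|\le\tfrac18\sigma_{k-1}^2+\tfrac14s_{k-1}^2. \tag{11}$$

**Step 3: summation.** Sum (10) and (11) over $k$. The negative variance terms in (10) dominate those in (11), so
$$\Phi_K-\Phi_0\le\sum_kv_k-2\sum_k(v_k-v_{k-1})^2 .$$
The claim follows from $\Phi_0=\log A$ and $\Phi_K\ge\sum_k\langle f^*,q_k-2d_k^2\rangle$. ∎

### A.7 Proof of Lemma 5.6: relative Q-function error

Let $W=V_\pi-V_{\pi'}$ and $\ell=\lambda_\pi-\lambda_{\pi'}$. By (2),
$$Q_\pi(x,a)-Q_{\pi'}(x,a)=\sum_{x'}P(x'|x,a)\big(W(x')-\ell\big).$$
If $(x,a)\sim\mu^*\otimes\pi^*$, then the next state has law $\mu^*$. Jensen's inequality, together with $|W|\le2B$ and $|\ell|\le1$, gives
$$\|Q_\pi-Q_{\pi'}\|^2_{\mu^*\otimes\pi^*}\le\|W-\ell\|^2_{\mu^*}\le\|W\|^2_{\mu^*}+(4B+1)|\ell| .\qquad∎$$

### A.8 Proof of Theorem 4.3: matching upper bound

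It suffices to treat $K\le m$ and then sum over the $\lceil K/m\rceil$ windows.

Put $\Gamma_k=\lambda^*-\lambda_{\pi_k}\ge0$, $\tilde V_k(x)=\tilde Q_k(x,\pi_k)$ and $\tilde V_0=0$. Averaging (2) under $\mu^*\otimes\pi^*$ gives the performance difference identity
$$\Gamma_k=\langle\mu^*,Q_{\pi_k}(\cdot,\pi^*)-V_{\pi_k}\rangle .$$
Condition 4.1 and Jensen's inequality give $\|\tilde Q_k-Q_{\pi_k}\|_{\mu^*\otimes\pi^*}\le\varepsilon$ and $\|\tilde V_k-V_{\pi_k}\|_{\mu^*}\le\varepsilon$.

Apply Lemma 5.5 in each state with $q_k=\eta\tilde Q_k(x,\cdot)$ and $f^*=\pi^*(\cdot|x)$. Averaging over $\mu^*$ and dividing by $\eta$ gives
$$\sum_{k=1}^K\Gamma_k-2K\varepsilon\le64B\log A+\frac1{32B}\sum_{k=1}^KE_k,$$
where
$$E_k=\|\tilde Q_k-\tilde Q_{k-1}\|^2_{\mu^*\otimes\pi^*}-\|\tilde V_k-\tilde V_{k-1}\|^2_{\mu^*}.$$

We have $E_1\le B^2$. For $k\ge2$, replace the estimates in $E_k$ by the true value functions. Each norm is at most $2B$ before and after the replacement, and changes by at most $2\varepsilon$. So each squared norm changes by at most $8B\varepsilon$. Lemma 5.6 and $|\lambda_{\pi_k}-\lambda_{\pi_{k-1}}|\le\Gamma_k+\Gamma_{k-1}$ then give
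$$E_k\le16B\varepsilon+5B(\Gamma_k+\Gamma_{k-1}).$$
Therefore
$$\frac{11}{16}\sum_{k=1}^K\Gamma_k\le64B\log A+\frac B{32}+\frac52K\varepsilon .$$
Since $A\ge2$, this implies $\sum_k\Gamma_k\le94B\log A+4K\varepsilon$. ∎

### A.9 Proof of Corollary 4.4: regret and memory

Write $\chi=t_{\rm mix}\log A$.

**Upper bound.** Let $\tau_*=(\tilde CT/\chi)^{2/3}$. If $\tau_*\notin[1,T]$, the middle term of (1) is at least $T$, and there is nothing to prove. Otherwise take $\tau=\lceil\tau_*\rceil$ and $K=\lceil T/\tau\rceil$, so that $\tau K\le2T$. Theorem 4.3 gives
$$\bar R_T\le C\big(\chi\tau+\chi T/m+T\varepsilon_0+\tilde CT/\sqrt\tau\big).$$
Together with $\bar R_T\le T$, this is $O(\Psi(m))$.

**Lower bound.** Fix the learner's $\tau$. Put $K=\max\{2,\lceil T/\tau\rceil\}$ and $\varepsilon'=\min\{1,\varepsilon\}$. Then $K\le\min\{T,2T/\tau\}$ and $\varepsilon'\ge1/T$. So Theorem 4.2(a) applies with error $\varepsilon'$, and gives an instance with
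$$\mathbb E\bar R_T\ge cT\min\Big\{1,\ \frac{\chi\tau}T+\frac\chi{m\log T}\Big\}.$$

For a second instance take $\Theta=\mathcal A$, uniformly random transitions, and rewards $r(y,a)=\varepsilon'\mathbf 1\{a=y\}$. Here $Q_\pi=r-\lambda_\pi\in[-\varepsilon',\varepsilon']$, so the critic may always return $0$. Lift this MDP using Lemma 5.4 with $\mathcal C=\{0\}$ and $\zeta=1/4$. With probability at least $0.99$, every $\bar\pi_k$ is within $1/4$ of a state-independent policy. Then
$$\lambda_{\pi_k}\le\varepsilon'\Big(\frac1A+\frac14\Big)\le\frac34\varepsilon',\qquad\text{while }\lambda^*=\varepsilon' .$$
So $\mathbb E\bar R_T\ge cT\varepsilon'$ on this instance.

Take the worse of the two instances. The inequality of arithmetic and geometric means gives $\chi\tau/T+\tilde C/\sqrt\tau\ge(\chi\tilde C^2/T)^{1/3}$, and so $\mathbb E\bar R_T\ge c\,\Psi(m\log T)$. ∎

## B Supporting lemmas

**Lemma B.1 (Restarts).** Let $P=\gamma P_0+(1-\gamma)\nu'$, where $\gamma=1-1/H$ and $\nu'$ has full support. Let $V^\gamma_\pi,Q^\gamma_\pi$ be the $\gamma$-discounted value functions under $P_0$. The MDP with kernel $P$ is ergodic and satisfies Condition 2.1 with $t_{\rm mix}=H$. Moreover,
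$$\mu_\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\nu'(P_0^\pi)^t,\qquad\lambda_\pi=(1-\gamma)\langle\nu',V^\gamma_\pi\rangle,\qquad Q_\pi=Q^\gamma_\pi+b_\pi,$$
where $b_\pi=-\langle\mu_\pi,V^\gamma_\pi\rangle$.

*Proof.* All transition probabilities are positive, which gives ergodicity. We have $(\mu-\mu')P^\pi=\gamma(\mu-\mu')P_0^\pi$ and $\gamma\le e^{-1/H}$, which gives Condition 2.1. The displayed series solves $\mu=\gamma\mu P_0^\pi+(1-\gamma)\nu'$, so it is the stationary distribution. Averaging the reward under it gives the formula for $\lambda_\pi$. Finally,
$$Q^\gamma_\pi=r+\gamma P_0V^\gamma_\pi=r-\lambda_\pi+PV^\gamma_\pi .$$
Adding $b_\pi$ to both value functions gives the normalization in (2). ∎

**Lemma B.2 (Regret and pseudo-regret).** Under Condition 2.1, a run with at most $K$ phases satisfies, with probability at least $1-2/T$,
$$|R_T-\bar R_T|\le2BK+2B\sqrt{2T\log T}.$$

*Proof.* For $t$ in phase $k$, put
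$$Z_t=r(x_t,a_t)-\lambda_{\pi_k}+V_{\pi_k}(x_{t+1})-V_{\pi_k}(x_t).$$
By (2), these are martingale differences, and $|Z_t|\le2B$. The value terms telescope within each phase, so $|R_T-\bar R_T+\sum_tZ_t|\le2BK$. Azuma's inequality bounds $|\sum_tZ_t|$ by $2B\sqrt{2T\log T}$ with the stated probability. ∎
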